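# Affine-Invariant Online Optimization Requires Quadratic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Newton methods attain regret that is essentially independent of conditioning, and they store a $d\times d$ matrix to do so. We prove that this storage is necessary. There are Lipschitz convex losses on which the best preconditioner has regret at most $1$ and Online Lazy Newton has regret $O(d\log T)$, while every randomized learner with $d^{2-\delta}$ bits of memory has regret $\Omega(\sqrt T)$, the rate of plain gradient descent. This holds for every horizon $T$ polynomial in $d$. Against an adversary who sees the current decision, we locate the memory threshold at $\Theta(d^2\log T)$ bits. As applications, we show that logarithmic regret for least squares, logistic regression and portfolio selection requires quadratic memory, and we obtain the optimal $\Omega(1/\epsilon^2)$ query bound for convex feasibility with subquadratic memory.

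## 1 Introduction

Online convex optimization is a game of $T$ rounds. In round $t$ a learner picks a point $\mathbf x_t$, say in the unit ball of $\mathbb R^d$, and is then shown a convex loss $f_t$. Its regret against a point $\mathbf x$ is

$$\mathrm{Regret}_T(\mathbf x)=\sum_{t=1}^T f_t(\mathbf x_t)-\sum_{t=1}^T f_t(\mathbf x).$$

For $1$-Lipschitz losses, Online Gradient Descent [19] guarantees regret $O(\sqrt T)$ while storing a single vector.

A linear change of coordinates can make a problem much easier, but the right change depends on the data. Koren and Livni [10] showed that it need not be known in advance. Their affine-invariant algorithm, Online Lazy Newton (OLN), run with step size $\eta<1$, satisfies

$$\mathrm{Regret}_T(\mathbf x)=O\Big(\frac{r\log T}{\eta}+\eta\sum_{t=1}^T(\mathbf g_t^{\mathsf T}\mathbf x)^2\Big),\tag{1}$$

where $\mathbf g_t$ are the observed gradients and $r\le d$ is their rank. (They state this for the best $\mathbf x$, and their proof applies to every $\mathbf x$ in the domain.) Similar bounds underlie the logarithmic regret of Online Newton Step [9] and MetaGrad [17]. All three methods maintain a sum of outer products $\mathbf g_t\mathbf g_t^{\mathsf T}$, which is the main obstacle to using them in high dimension.

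We ask whether a learner can obtain such guarantees, or even part of their advantage over gradient descent, without storing a matrix. The answer is negative. We construct losses on which the right side of (1) is $O(d\log T)$, yet every learner with $d^{2-\delta}$ bits suffers regret $\Omega(\sqrt T)$. The losses are drawn before the game starts. The learner may randomize, sees each loss in full, and has unlimited computation.

A second construction treats memory close to that of the full matrix. It shows that for linear losses the regret stays polynomial in $T$ until the memory reaches order $d^2\log T$. Thus OLN is optimal both in how many numbers it stores and in their precision.

### 1.1 Related work

Cheaper substitutes for full-matrix methods include the sketched algorithms of Luo et al. [11] and Feinberg et al. [8], and the matrix-free method of Cutkosky and Sarlós [5]. They recover full-matrix behavior on favorable data, for example when the gradient covariance has a rapidly decaying spectrum. Our results show that some such condition is unavoidable.

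Memory lower bounds are known for prediction with expert advice [16, 14], where linear memory already suffices for optimal regret, and for streaming linear prediction [15, 6]. For minimizing one fixed convex function, a question of Woodworth and Srebro [18] led to the memory–query tradeoffs of [12, 2, 4, 13]. Our losses vary in time, so our results do not imply those tradeoffs.

The closest work is by Blanchard [1], on finding a point in a convex set that contains a ball of radius $\epsilon$. For memory $d^{1+\gamma}$ he proves query lower bounds whose exponent in $1/\epsilon$ is $2(1-\gamma)/(1+1.01\gamma)-o(1)$ for deterministic algorithms, and $2(1-4\gamma)-o(1)$ for randomized ones. These match gradient descent only for nearly linear memory, and the randomized bound vanishes at memory $d^{5/4}$. We obtain the exponent $2$ for randomized algorithms and every $\gamma<1$.

The outline of our first construction is Blanchard's: a hierarchy of random subspaces, each tested through low-dimensional probes on its own time scale. The principle that a short message cannot supply many independent vectors nearly orthogonal to a random matrix is due to Marsden et al. [12]. Chen and Peng [4] combine it with fresh random challenges. Our contribution is an analysis that resamples a single probe and loses no power of the dimension between consecutive levels, together with the second construction.

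## 2 Setup and Main Results

An *$M$-bit learner* keeps a state $s_t\in\{0,1\}^M$, with $s_1$ fixed, and acts by

$$\mathbf x_t=X_t(s_t,\omega),\qquad s_{t+1}=U_t(s_t,f_t,\omega).$$

The maps $X_t,U_t$ are arbitrary measurable functions, and $\omega$ is a private random string of unlimited length. Only information carried between rounds is charged. Comparators lie in the unit ball, but our lower bounds allow $\mathbf x_t$ to be anywhere in $\mathbb R^d$.

An *oblivious* adversary draws all losses in advance. An *adaptive* adversary chooses $f_t$ after seeing $\mathbf x_t$, as in the protocol of [10]. For deterministic learners the two are equivalent.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms. For $H\succ0$, let $\|\mathbf x\|_H=\sqrt{\mathbf x^{\mathsf T}H\mathbf x}$ and $\|\mathbf g\|_H^*=\|\mathbf g\|_{H^{-1}}$. The letters $c,C$ denote positive universal constants.

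### 2.1 Main Results

Call a loss sequence *preconditionable at $\mathbf x^\star$* if some $H\succ0$ satisfies

$$\|\mathbf x^\star\|_H\le1\qquad\text{and}\qquad\|\mathbf g\|_H^*\le1/\sqrt T\quad\text{for every subgradient }\mathbf g\text{ of every }f_t.$$

On such a sequence, gradient descent preconditioned by $H$ has regret at most $1$ against $\mathbf x^\star$. Also $\sum_t(\mathbf g_t^{\mathsf T}\mathbf x^\star)^2\le1$, so OLN with $\eta=1/2$ has regret $O(d\log T)$ without knowing $H$.

**Theorem 1.** *Let $p\ge1$ and $T\ge2$ be integers, and suppose that*

$$M+d\log T\le\frac{d^2}{Cp^2T^{1/p}}.\tag{2}$$

*There is an oblivious adversary who draws a point $\mathbf x^\star$ with $\|\mathbf x^\star\|\le0.9$ and nonnegative convex $1$-Lipschitz losses that vanish at $\mathbf x^\star$ and are preconditionable at $\mathbf x^\star$, such that for every $M$-bit learner, with probability at least $1-1/T$,*

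$$f_t(\mathbf x_t)\ge\frac{(Cp)^{-p/2}}{\sqrt T}\qquad\text{for all }t\le T.$$

*On this event, $\mathrm{Regret}_T(\mathbf x^\star)\ge(Cp)^{-p/2}\sqrt T$.*

**Corollary 2.** *On the losses of Theorem 1, the following hold with probability at least $1-1/T$.*

*(a) Fix $a>0$ and $\delta\in(0,1)$. For large $d$, if $T\le d^a$ and $M\le d^{2-\delta}$, the regret is $\Omega_{a,\delta}(\sqrt T)$.*

*(b) Fix $\nu\in(0,1/2)$. For large $T$, if $M+d\le d^2/(\log T)^{4+2/\nu}$, the regret is at least $T^{1/2-\nu}$.*

Part (a) follows by taking $p=\lceil2a/\delta\rceil$, and part (b) by taking $p=\lfloor\nu\log T/\log\log T\rfloor$. The next theorem has a smaller exponent, but covers larger memories and arbitrarily long horizons.

**Theorem 3.** *Let $d,T\ge C$ and $M\ge0$. There is an adaptive adversary who produces linear losses with $\|\mathbf g_t\|\le1$, preconditionable at a point $\mathbf x^\star$ of the unit ball, such that every $M$-bit learner has*

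$$\mathbb E\,\mathrm{Regret}_T(\mathbf x^\star)\ge c\,T^{1/4}\,2^{-C(M+d\log T)/d^2}.$$

### 2.2 Discussion

To compare these bounds with known algorithms, round each coordinate of $\mathbf g_t$ toward zero to a multiple of $1/(dT)$. This moves $\mathbf g_t$ by at most $1/T$, and so costs only $O(1)$ in the regret bounds. Gradient descent with lazy projections then uses $O(d\log(dT))$ bits, so the rate in Corollary 2(a) is optimal.

The decision of OLN is a function of $\sum_s\mathbf g_s$ and $\sum_s\mathbf g_s\mathbf g_s^{\mathsf T}$, which occupy $O(d^2\log(dT))$ bits after rounding. Together with Theorem 3, this determines the memory complexity. For large $d$ and $T\ge d^6$, a memory of $O(d^2\log T)$ bits gives regret $O(d\log T)$ on all preconditionable sequences, and $\Omega(d^2\log T)$ bits are needed even for regret $T^{1/5}$.

No such threshold exists for offline feasibility. There, for every constant $p$, recursive cutting planes [3] use $O(d^2\log(1/\epsilon)/p)$ bits and $\mathrm{poly}(d,\log(1/\epsilon))$ queries.

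Our bounds concern preconditioners that must be learned from the losses. A preconditioner determined by a known domain costs no memory in our model. For losses of rank $r$, both theorems apply with $r$ in place of $d$, by using only $r$ coordinates. We do not determine the best exponent in Theorem 3, or what randomized learners can do against oblivious *linear* losses.

## 3 The Hard Instances

### 3.1 A hierarchy of probes

Set

$$m=\lceil T^{1/p}\rceil,\qquad \ell=\Big\lfloor\frac{d}{64pm}\Big\rfloor,\qquad k=16\ell,\qquad h=mk.$$

We have $2\le m\le2T^{1/p}$. For large $C$, condition (2) gives $\ell\ge d/(128pm)\ge(C/256)\,p\log T$ and $h\ell\ge d^2/(2048p^2T^{1/p})$. Hence

$$\ell\ge16,\qquad 6pTe^{-\ell/2}\le1/T,\qquad M\le h\ell/2.\tag{3}$$

Only (3) will be used, so we discard surplus coordinates and assume $d=4ph$. Define thresholds

$$\theta_j=\frac{(200\sqrt{pm})^{\,j-p}}{56\sqrt p},\qquad j=0,\dots,p.$$

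**Construction 1.** All draws are independent.

1. For each level $j=1,\dots,p$, draw $A_j\in\mathbb R^{2h\times d}$ with i.i.d. $N(0,1/d)$ entries.
2. Divide time into consecutive *$j$-epochs* of length $m^{j-1}$. For each $j$-epoch draw a *sketch* in $\mathbb R^{k\times2h}$ with i.i.d. $N(0,1/(2h))$ entries. Let $S_{j,t}$ be the level-$j$ sketch in use at time $t$.
3. Present the losses
$$f_t(\mathbf x)=\max\Big\{\theta_0\big(\tfrac12-\mathbf e_1^{\mathsf T}\mathbf x\big),\ \tfrac14\|S_{1,t}A_1\mathbf x\|,\ \dots,\ \tfrac14\|S_{p,t}A_p\mathbf x\|\Big\}.$$

Informally, the level-one sketch is fresh in every round, so a small loss requires $A_1\mathbf x_t\approx0$. With little memory, the learner can produce such points only near a low-dimensional subspace. On that subspace the sketch $S_{2,t}$ tests all of $A_2$, so a small loss also requires $A_2\mathbf x_t\approx0$. This continues up to $A_p$, half of which is never revealed. Each level multiplies the time scale by $m$ and the tolerance by about $\sqrt m$, which produces the rate $\sqrt T$.

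### 3.2 A moving target

The second adversary hides one matrix and repeatedly makes the learner find new points in its kernel. For this construction set

$$h=\lfloor d/4096\rfloor,\qquad n=\lfloor\sqrt T\rfloor,\qquad\rho=\frac1{4\sqrt n}.$$

We may assume $h\ge1$ and $n\ge256$. Fix a $(\rho/64)$-net $\mathcal N$ of the unit ball with $|\mathcal N|\le(192/\rho)^d$, and let

$$N=n\,2^M|\mathcal N|,\qquad\kappa=\frac{N^{-2/h^2}}{4800},\qquad R=\frac{\kappa}{32\rho}.$$

**Construction 2.** Draw $Z\in\mathbb R^{h\times d}$ with i.i.d. $N(0,1/d)$ entries. Let $P$ be the orthogonal projection onto $\ker Z$, and let $P^\perp=I-P$. Play at most $n$ phases of $n$ rounds each, as follows.

1. Let $\mathbf u=-P\sum_s\mathbf g_s/R$, where the sum is over all past rounds. If $\|\mathbf u\|>1/2$, stop.
2. Let $\hat{\mathbf u}$ be a nearest point of $\mathcal N$ to $\mathbf u$. Draw $\mathbf b$ uniformly from $\{\mathbf e_1,\dots,\mathbf e_d\}$, and set the target $\mathbf z=\hat{\mathbf u}+\rho\mathbf b$.
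3. While $\|\mathbf x_t-\mathbf z\|>\rho/4$, answer with the *pull*
$$\mathbf g_t=\frac\kappa n\cdot\frac{\mathbf x_t-\mathbf z}{\|\mathbf x_t-\mathbf z\|}.$$
4. At the first round of the phase with $\|\mathbf x_t-\mathbf z\|\le\rho/4$, if there is one, answer with the *test* $\mathbf g_t=P^\perp\mathbf x_t/\|P^\perp\mathbf x_t\|$, reading $0/0$ as $0$.

All other gradients are zero, including those in the rest of a phase after its test.

## 4 Applications: Logarithmic Regret and Feasibility

For exp-concave losses with constant parameters, $O(d^2\log(dT))$ bits suffice for regret $O(d\log T)$. One replaces each loss by its quadratic lower bound [9, Lemma 3], rounds the affine form defining it, and runs the exponentially weighted algorithm of [9], which needs only the sum of these quadratics. Our theorems give the corresponding lower bounds.

Let $\Gamma$ denote either $\frac12(Cp)^{-p/2}\sqrt T$, assuming (2), or the lower bound in Theorem 3, assuming $d,T\ge C$. As throughout, the learner commits to its decision before seeing the loss.

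**Theorem 4 (Logarithmic regret).** *An adaptive adversary can force every $M$-bit learner to have expected regret at least*

- *$2\Gamma-1$ for the squared losses $(\mathbf g_t^{\mathsf T}\mathbf x+1)^2$ with $\|\mathbf g_t\|\le1$;*
- *$\Gamma/2-1$ for the logistic losses $\log(1+e^{\mathbf g_t^{\mathsf T}\mathbf x})$ with $\|\mathbf g_t\|\le1$;*
- *$\Gamma/(2\sqrt d)-1$ for portfolio selection with $2d$ assets and price relatives in $[\frac12,\frac32]$.*

*Under (2), an oblivious adversary can force expected regret $(Cp)^{-p/2}\sqrt T$ with losses that are $6$-Lipschitz and $\frac1{18}$-exp-concave on the unit ball.*

In particular, in each of the three listed problems, regret $\mathrm{poly}(d,\log T)$ requires $\Omega(d^2\log T)$ bits once $T$ exceeds a suitable power of $d$.

In the *feasibility problem*, an algorithm must query a point of an unknown convex subset of the unit ball that contains a ball of radius $\epsilon$. Each unsuccessful query is answered with a separating direction. The oracle's choice among valid directions may depend on the iteration number.

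**Theorem 5 (Feasibility).** *Fix $a>0$ and $\delta\in(0,1)$. For large $d$ and $d^{-a}\le\epsilon\le0.1$, every randomized algorithm with $d^{2-\delta}$ bits that solves the feasibility problem with probability $2/3$ needs $\Omega_{a,\delta}(1/\epsilon^2)$ queries.*

This matches the $O(1/\epsilon^2)$ queries of gradient descent.

## 5 Analysis

The proofs use one standard fact about Gaussian matrices and one lemma that accounts for the memory.

**Lemma 6** ([7], Theorem II.13)**.** *Let $G$ be an $a\times b$ matrix of independent standard Gaussians, with $a\ge b$. For $v>0$, each of the events*

$$\sigma_{\max}(G)>\sqrt a+\sqrt b+v,\qquad\sigma_{\min}(G)<\sqrt a-\sqrt b-v$$

*has probability at most $e^{-v^2/2}$.*

**Lemma 7.** *Let $Z\in\mathbb R^{h\times d}$ have i.i.d. $N(0,1/d)$ entries. Let $\tau,\Delta>0$, and put*

$$q=\Big(\frac{e\,d\,\tau^2}{h\,\Delta^2}\Big)^{h/4}.$$

*(a) For fixed $\mathbf v\in\mathbb R^h$ and $\mathbf w\in\mathbb R^d$ with $\|\mathbf w\|>\Delta$, we have $\Pr(\|Z\mathbf w+\mathbf v\|\le\tau)\le q^2$.*

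*(b) Fix probability measures $\mu_1,\dots,\mu_N$ on $\mathbb R^d$ and an integer $\ell\ge1$. With probability at least $1-Nq^\ell$ over $Z$, for every $s\le N$ there is a subspace $L$ of dimension less than $\ell$ such that*

$$\mu_s\{\mathbf x:\ \|Z\mathbf x\|\le\tau\ \text{ and }\ \mathrm{dist}(\mathbf x,L)>\Delta\}\le q.$$

*Proof.* The density of $Z\mathbf w$ is at most $(d/(2\pi\Delta^2))^{h/2}$. A ball of radius $\tau$ in $\mathbb R^h$ has volume at most $(2\pi e\tau^2/h)^{h/2}$. The product is $q^2$, which proves (a).

For (b), call $(\mathbf y_1,\dots,\mathbf y_\ell)$ a *ladder* for $Z$ if, for every $i$,

$$\|Z\mathbf y_i\|\le\tau\qquad\text{and}\qquad\mathrm{dist}\big(\mathbf y_i,\mathrm{span}(\mathbf y_1,\dots,\mathbf y_{i-1})\big)>\Delta.$$

Fix a tuple satisfying the distance conditions. Write $\mathbf y_i=\mathbf y_i'+\mathbf w_i$, with $\mathbf y_i'$ in the span of the earlier vectors and $\mathbf w_i$ orthogonal to it. The vectors $Z\mathbf y_1,\dots,Z\mathbf y_{i-1}$ determine $Z\mathbf y_i'$ and are independent of $Z\mathbf w_i$. Applying (a) conditionally for $i=1,\dots,\ell$ shows that the tuple is a ladder with probability at most $q^{2\ell}$.

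Let $\pi_s(Z)$ be the probability that $\ell$ independent samples from $\mu_s$ form a ladder for $Z$. By Fubini's theorem, $\mathbb E\,\pi_s(Z)\le q^{2\ell}$. By Markov's inequality and a union bound, with probability at least $1-Nq^\ell$ we have $\pi_s(Z)<q^\ell$ for all $s$.

Take such a $Z$, and suppose that no subspace works for some $s$. Then each successive sample extends the current partial ladder with probability greater than $q$, because the earlier samples span fewer than $\ell$ dimensions. This gives $\pi_s(Z)\ge q^\ell$, a contradiction. □

Neither adversary depends on the learner. In the proofs of Theorems 1 and 3 we therefore condition on $\omega$ and treat the learner as deterministic.

### Proof of Theorem 1

We use Construction 1.

**The losses are admissible.** Let $P$ be the orthogonal projection onto $\bigcap_j\ker A_j$, which is a uniformly random subspace of dimension $d/2$. Let $\mathcal V$ be the event that all the $A_j$ and all the sketches have norm at most $2$, and that $\|P\mathbf e_1\|^2\ge1/3$.

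We have $d\ge4h$, $h\ge2k$ and $k=16\ell$. By Lemma 6 with $v=\sqrt\ell$, each norm bound fails with probability at most $e^{-\ell/2}$.

The quantity $\|P\mathbf e_1\|^2$ is distributed as $\|\xi\|^2/(\|\xi\|^2+\|\xi'\|^2)$, for independent standard Gaussian vectors $\xi,\xi'\in\mathbb R^{d/2}$. Since $d/2\ge64\ell$ and $\ell\ge16$, we have $1+\sqrt\ell\le0.16\sqrt{d/2}$. Lemma 6 then gives $\|\xi'\|^2\le2\|\xi\|^2$, except with probability $2e^{-\ell/2}$. Altogether,

$$\Pr(\mathcal V^c)\le(p+pT+2)e^{-\ell/2}\le3pTe^{-\ell/2}.$$

On $\mathcal V$, let $\mathbf x^\star=P\mathbf e_1/(2\|P\mathbf e_1\|^2)$. Then $\|\mathbf x^\star\|\le\sqrt3/2$ and $\mathbf e_1^{\mathsf T}\mathbf x^\star=1/2$, so $f_t(\mathbf x^\star)=0$. Each $f_t$ is nonnegative, convex and $1$-Lipschitz.

Every subgradient of $f_t$ is a convex combination of $-\theta_0\mathbf e_1$ and vectors of norm at most $1$ in the range of $I-P$. Since $\theta_0\le m^{-p/2}\le1/\sqrt T$, the matrix $H=P+T(I-P)$ shows that the sequence is preconditionable at $\mathbf x^\star$.

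Outside $\mathcal V$, the adversary of the theorem plays zero losses and sets $\mathbf x^\star=0$. We count $\mathcal V^c$ as a failure, so we may analyze the unmodified construction, extending the learner arbitrarily to inadmissible losses.

We will use the following consequence of Lemma 6 with $v=\sqrt\ell$. If $W\subseteq\mathbb R^{2h}$ is a fixed subspace of dimension at most $\ell$, then except with probability $e^{-\ell/2}$ a fresh sketch $S$ satisfies

$$\|S\mathbf v\|\ge\frac{\sqrt k-2\sqrt\ell}{\sqrt{2h}}\|\mathbf v\|=\frac{\|\mathbf v\|}{\sqrt{8m}}\qquad\text{for all }\mathbf v\in W.\tag{4}$$

Now fix a round $t$.

**The bottom level.** The sketch $S_{1,t}$ is independent of $A_1\mathbf x_t$. By (4), except with probability $e^{-\ell/2}$,

$$\|S_{1,t}A_1\mathbf x_t\|\le\theta_0\quad\Longrightarrow\quad\|A_1\mathbf x_t\|\le\sqrt{8m}\,\theta_0\le\theta_1.\tag{5}$$

**From one level to the next.** Fix $1\le j<p$ and write $S=S_{j+1,t}$. We claim that, except with probability $3e^{-\ell/2}$,

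$$\mathcal V,\quad\|A_j\mathbf x_t\|\le\theta_j,\quad\|SA_{j+1}\mathbf x_t\|\le\theta_0\qquad\Longrightarrow\qquad\|A_{j+1}\mathbf x_t\|\le\theta_{j+1}.\tag{6}$$

Let $J$ be the $(j+1)$-epoch containing $t$. At most $m$ level-$j$ sketches are used during $J$, and together they have at most $mk=h$ rows. As a function of these sketches, choose $Q\in\mathbb R^{h\times2h}$ with orthonormal rows orthogonal to all of their rows. Put $Z=QA_j$.

Condition on all sketches other than $S$, on all $A_i$ with $i\ne j$, and on $(I-Q^{\mathsf T}Q)A_j$. Under this conditioning:

- $Z$ has i.i.d. $N(0,1/d)$ entries, and $S$ is a fresh sketch independent of $Z$.
- The learner's state at the start of $J$ is a function $s(Z)$, because $S$ is not used before $J$.
- The losses during $J$ are functions of $S$ alone, because $S_{j,t'}A_j=S_{j,t'}(I-Q^{\mathsf T}Q)A_j$ for $t'\in J$.

For each $s\in\{0,1\}^M$, let $Y(s,S)$ be the decision at time $t$ of the learner started in state $s$ at the beginning of $J$. The function $Y$ does not depend on $Z$, and $\mathbf x_t=Y(s(Z),S)$. Let $\mu_s$ be the law of $Y(s,S)$.

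Apply Lemma 7(b) to these $2^M$ measures, with $\tau=\theta_j$ and $\Delta=14\sqrt p\,\theta_j$. Since $d/h=4p$, we get $q=(4e/196)^{h/4}\le2^{-h}$. By (3), the conclusion of the lemma fails with probability at most $2^{-h\ell/2}$.

Fix any $Z$ for which it holds, and let $L$ be the subspace for the state $s(Z)$. This subspace does not depend on $S$. Also $\|Z\mathbf x_t\|\le\|A_j\mathbf x_t\|$. So, except with probability $2^{-h}+e^{-\ell/2}$ over $S$, inequality (4) holds for $W=A_{j+1}L$, and the bound $\|A_j\mathbf x_t\|\le\theta_j$ implies

$$\mathbf x_t=\mathbf y+\mathbf w\qquad\text{with }\mathbf y\in L\text{ and }\|\mathbf w\|\le14\sqrt p\,\theta_j.$$

Under the hypotheses of (6), we then obtain

$$\begin{aligned}\|A_{j+1}\mathbf x_t\|&\le\|A_{j+1}\mathbf y\|+2\|\mathbf w\|\\&\le\sqrt{8m}\,\|SA_{j+1}\mathbf y\|+2\|\mathbf w\|\\&\le\sqrt{8m}\,\big(\theta_0+4\|\mathbf w\|\big)+2\|\mathbf w\|\\&\le(57\sqrt8+28)\sqrt{pm}\,\theta_j\ \le\ \theta_{j+1}.\end{aligned}$$

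The total failure probability is at most $2^{-h\ell/2}+2^{-h}+e^{-\ell/2}\le3e^{-\ell/2}$, which proves the claim.

**The top level.** Since $T\le m^p$, at most $m$ level-$p$ sketches are used in the whole game. Define $Q$ from these sketches as above, and let $Z=QA_p$. Then $Z$ is independent of all the losses, and hence of $\mathbf x_t$. By Lemma 7(a), except with probability $4^{-h}\le e^{-\ell/2}$,

$$\|A_p\mathbf x_t\|\le\theta_p\quad\Longrightarrow\quad\|\mathbf x_t\|\le14\sqrt p\,\theta_p=\tfrac14.\tag{7}$$

**Conclusion.** By a union bound, $\mathcal V$ and all the implications (5)–(7), for all $t$ and $j$, hold together with probability at least $1-6pTe^{-\ell/2}\ge1-1/T$.

Suppose that on this event $f_t(\mathbf x_t)<\theta_0/4$ for some $t$. Then $\mathbf e_1^{\mathsf T}\mathbf x_t>1/4$, and $\|S_{j,t}A_j\mathbf x_t\|\le\theta_0$ for every $j$. Applying (5), then (6) repeatedly, then (7), gives $\|\mathbf x_t\|\le1/4$, a contradiction. Hence, in every round,

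$$f_t(\mathbf x_t)\ge\frac{\theta_0}4=\frac{(200\sqrt{pm})^{-p}}{224\sqrt p}\ge\frac{(Cp)^{-p/2}}{\sqrt T},$$

where the last step uses $m\le2T^{1/p}$. □

### Proof of Theorem 3

We use Construction 2. Let $\mathbf u_i$ be the value of $\mathbf u$ after $i$ phases, let $K\le n$ be the number of phases played, and set $\mathbf x^\star=\mathbf u_K$.

Tests are annihilated by $P$. A phase therefore moves $\mathbf u$ by at most $\kappa/R=32\rho\le1/2$, and so $\|\mathbf x^\star\|\le1$. Pulls have norm $\kappa/n\le1/\sqrt T$. Hence $H=P+TP^\perp$ shows that the losses are preconditionable at $\mathbf x^\star$.

**Each phase is likely to succeed.** Call a phase *successful* if it consists of $n$ pulls, or if it contains a test with $\|P^\perp\mathbf x_t\|\ge\kappa\rho/4$.

Consider the $N$ possible triples of a phase number, a memory state and a net point $\hat{\mathbf u}$. Given a triple and $\mathbf b$, the interaction up to the test does not involve $Z$. Let $\mathbf y$ be the decision that triggers the test, or $0$ if there is none. Each triple thus defines a law for $\mathbf y$ that does not depend on $Z$.

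Apply Lemma 7(b) to these laws, with $\ell=h$, $\tau=\kappa\rho/2$ and $\Delta=\rho/4$. Since $d/h\le8192$,

$$q\le(300\kappa)^{h/2}=4^{-h}N^{-1/h}.$$

Therefore $q\le1/4$ and $Nq^h\le1/4$. Call $Z$ *good* if the conclusion of the lemma holds and $\|Z\|\le2$. By Lemma 6, $Z$ is good with probability at least $3/4-e^{-d/8}\ge2/3$.

Fix a good $Z$ and the history before some phase, and let $L$ be the subspace for the current triple. If the phase fails, then $\|\mathbf y-\mathbf z\|\le\rho/4$ and $\|Z\mathbf y\|\le2\|P^\perp\mathbf y\|\le\tau$. There are two cases.

- If $\mathrm{dist}(\mathbf y,L)>\rho/4$, we are in an event of probability at most $q\le1/4$.
- Otherwise $\mathrm{dist}(\mathbf z,L)\le\rho/2$. Then $\mathbf b$ is within $1/2$ of $L'=L+\mathrm{span}(\hat{\mathbf u})$, so its projection onto $L'$ has squared norm at least $3/4$. This squared norm has mean $\dim(L')/d\le h/d$. By Markov's inequality, the probability is at most $4h/(3d)\le1/4$.

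So for good $Z$, every phase succeeds with conditional probability at least $1/2$.

**Successful phases add up against one comparator.** Let $\mathrm{Reg}_i(\mathbf x)$ be the regret over the first $i$ phases, and define

$$\Phi_i=\max_{\mathbf x\in\ker Z}\Big\{\mathrm{Reg}_i(\mathbf x)-\tfrac R2\|\mathbf x\|^2\Big\}.$$

Then $\Phi_0=0$. Completing the square gives

$$\mathrm{Reg}_i(\mathbf x)-\tfrac R2\|\mathbf x\|^2=\Phi_i-\tfrac R2\|\mathbf x-\mathbf u_i\|^2\qquad\text{for }\mathbf x\in\ker Z.\tag{8}$$

To bound $\Phi_{i+1}$ from below, take $\mathbf x=P\mathbf z$, where $\mathbf z$ is the target of phase $i+1$. Since $\mathbf u_i\in\ker Z$, we have $\|P\mathbf z-\mathbf u_i\|\le65\rho/64$, and

$$\tfrac R2\|P\mathbf z-\mathbf u_i\|^2\le R\rho^2=\frac{\kappa\rho}{32},\qquad\mathbb E_{\mathbf b}\|P^\perp\mathbf z\|\le\frac\rho{64}+\rho\sqrt{h/d}\le\frac\rho{32}.$$

Each pull adds at least $(\kappa/n)(\rho/4-\|P^\perp\mathbf z\|)$ to the regret against $P\mathbf z$. A test adds exactly $\|P^\perp\mathbf x_t\|$. By (8),

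$$\Phi_{i+1}-\Phi_i\ge\frac{\kappa\rho}4\,\mathbf 1\{\text{success}\}-\kappa\|P^\perp\mathbf z\|-\frac{\kappa\rho}{32}.$$

Note that $\kappa\rho/16=R/(8n)$. Given $Z$ and the past, the expected increment in a played phase is therefore at least $R/(8n)$ when $Z$ is good, and at least $-R/(8n)$ for every $Z$.

By (8), $\mathrm{Regret}_T(\mathbf x^\star)=\Phi_K+\frac R2\|\mathbf u_K\|^2$. If $K<n$, then $\|\mathbf u_K\|>1/2$. For good $Z$ it follows that

$$\mathbb E\big[\mathrm{Regret}_T(\mathbf x^\star)\mid Z\big]\ge\frac R{8n}\,\mathbb E[K\mid Z]+\frac R8\Pr(K<n\mid Z)\ge\frac R8.$$

For other $Z$, the conditional expectation is at least $-R/8$. Hence

$$\mathbb E\,\mathrm{Regret}_T(\mathbf x^\star)\ge\frac R{24}=\frac{\kappa\sqrt n}{192}.$$

The theorem follows because $\log_2N=M+O(d\log T)$, $h\ge d/8192$ and $n\ge\sqrt T/2$. □

### Proof of Theorem 4

For either choice of $\Gamma$, there is an adaptive adversary for linear losses with

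$$\mathbb E\sum_t\mathbf g_t^{\mathsf T}(\mathbf x_t-\mathbf x^\star)\ge\Gamma,\qquad\sum_t(\mathbf g_t^{\mathsf T}\mathbf x^\star)^2\le1,\qquad\|\mathbf g_t\|\le1,\qquad\|\mathbf x^\star\|\le1.\tag{9}$$

For the second choice this is Theorem 3. For the first, take the losses of Theorem 1 and reveal a subgradient $\mathbf g_t\in\partial f_t(\mathbf x_t)$, chosen by a fixed rule. A learner composed with this rule is still an $M$-bit learner, and $\mathbf g_t^{\mathsf T}(\mathbf x_t-\mathbf x^\star)\ge f_t(\mathbf x_t)\ge0$. This gives (9).

Let $\phi$ be convex with $\phi''\le\beta$. A learner for the losses $\phi(\mathbf g_t^{\mathsf T}\mathbf x)$ is an $M$-bit learner driven by the vectors $\mathbf g_t$, so (9) applies to it. Moreover,

$$\phi(v)-\phi(v^\star)\ge\phi'(0)(v-v^\star)-\tfrac\beta2(v^\star)^2.$$

The squared loss has $\phi'(0)=\beta=2$. The logistic loss has $\phi'(0)=1/2$ and $\beta=1/4$. Summing over rounds proves the first two claims.

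For portfolios, use the price relatives $\mathbf 1-\frac12(\mathbf g_t,-\mathbf g_t)$. Associate with a portfolio $(\mathbf w^+,\mathbf w^-)$ the point $\mathbf x=\sqrt d\,(\mathbf w^+-\mathbf w^-)$. Every point of the unit ball arises in this way. The loss is $-\log(1-v)$ with $v=\mathbf g_t^{\mathsf T}\mathbf x/(2\sqrt d)\in[-\frac12,\frac12]$. On this interval $v\le-\log(1-v)\le v+v^2$, so (9) gives the third claim.

For the last claim, use $(1+f_t)^2$ with $f_t$ from Theorem 1. On the unit ball $0\le f_t\le2$, so this loss is $6$-Lipschitz. The function $w\mapsto e^{-w^2/18}$ is concave and decreasing on $[1,3]$, so the loss is $\frac1{18}$-exp-concave. The regret against $\mathbf x^\star$ is at least $2\sum_tf_t(\mathbf x_t)$. □

### Proof of Theorem 5

Let $p=\lceil4a/\delta\rceil$ and $T=\lfloor(Cp)^{-p}/(4\epsilon^2)\rfloor$. If $T<2$, the claim is trivial. Otherwise $T\le d^{2a}$, so (2) holds for large $d$. Draw the instance of Theorem 1, and let the feasible set be the ball of radius $\epsilon$ around $\mathbf x^\star$.

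Every $f_t$ is at most $\epsilon$ on this set. Hence, when the $t$-th query has $f_t(\mathbf x_t)>\epsilon$, a subgradient of $f_t$ at $\mathbf x_t$ is a separating direction, and the oracle returns it. In all other cases the oracle gives any valid answer.

Until one of those other cases occurs, the algorithm can be simulated by a $d^{2-\delta}$-bit learner. By Theorem 1, with probability at least $1/2$ all of its first $T$ queries satisfy $f_t(\mathbf x_t)\ge2\epsilon$ and are therefore infeasible. So some instance requires more than $T$ queries for success probability $2/3$. □

## References

[1] M. Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. In *FOCS*, 2024.

[2] M. Blanchard, J. Zhang, and P. Jaillet. Quadratic memory is necessary for optimal query complexity in convex optimization: Center-of-mass is Pareto-optimal. In *COLT*, 2023.

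[3] M. Blanchard, J. Zhang, and P. Jaillet. Memory-constrained algorithms for convex optimization. In *NeurIPS*, 2023.

[4] X. Chen and B. Peng. Memory-query tradeoffs for randomized convex optimization. In *FOCS*, 2023.

[5] A. Cutkosky and T. Sarlós. Matrix-free preconditioning in online learning. In *ICML*, 2019.

[6] Y. Dagan, G. Kur, and O. Shamir. Space lower bounds for linear prediction in the streaming model. In *COLT*, 2019.

[7] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, pages 317–366, 2001.

[8] V. Feinberg, X. Chen, Y. J. Sun, R. Anil, and E. Hazan. Sketchy: Memory-efficient adaptive regularization with frequent directions. In *NeurIPS*, 2023.

[9] E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69:169–192, 2007.

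[10] T. Koren and R. Livni. Affine-invariant online optimization and the low-rank experts problem. In *NIPS*, 2017.

[11] H. Luo, A. Agarwal, N. Cesa-Bianchi, and J. Langford. Efficient second order online learning by sketching. In *NIPS*, 2016.

[12] A. Marsden, V. Sharan, A. Sidford, and G. Valiant. Efficient convex optimization requires superlinear memory. In *COLT*, 2022.

[13] M. Menart, A. Nikolov, and O. Shamir. Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory. arXiv:2607.24827, 2026.

[14] B. Peng and A. Rubinstein. Near optimal memory-regret tradeoff for online learning. In *FOCS*, 2023.

[15] V. Sharan, A. Sidford, and G. Valiant. Memory-sample tradeoffs for linear regression with small error. In *STOC*, 2019.

[16] V. Srinivas, D. P. Woodruff, Z. Xu, and S. Zhou. Memory bounds for the experts problem. In *STOC*, 2022.

[17] T. van Erven and W. M. Koolen. MetaGrad: Multiple learning rates in online learning. In *NIPS*, 2016.

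[18] B. Woodworth and N. Srebro. Open problem: The oracle complexity of convex optimization with limited memory. In *COLT*, 2019.

[19] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.
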